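# On the Limits of Adding Trees to BART: Sharp Mixing Rates for Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Additive Regression Trees (BART) is fitted by a Markov chain that can slow down as the training sample size $n$ grows. Tan, Ronen, Saarinen and Yu (2024) studied a marginalized version of this chain on discrete covariates. One of their main theorems states that, for additive regression functions, enough trees make the mixing time bounded in $n$. We show that this statement is false, and that the true rate depends on the arithmetic of the function's jumps. If there are $K$ jumps, spanning a space of dimension $r$ over the rationals, then with enough trees the mixing time is $O_{\mathbb P}(n^{(K-r)/2})$. If the jumps are rational multiples of one another, it is $\Theta_{\mathbb P}(n^{(K-1)/2})$ on every sufficiently large grid, with all four standard moves and however many more trees are added. Adding trees gives bounded mixing time on all grids if and only if the jumps are rationally independent. For almost every covariate distribution, our lower bounds also hold from the default initialization. They extend to tempered and multi-step samplers.

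## 1 Introduction

### 1.1 BART and the size of its ensemble

BART (Chipman et al., 2010) places a prior on sums of $m$ regression trees. It is widely used for prediction and causal inference (Hill et al., 2020), and its posterior contracts at near-optimal rates (Ročková and van der Pas, 2020). These guarantees reach the user only if the sampler converges, and poor convergence is often reported.

The role of $m$ remains under study. McCartan and Huang (2026) describe the Gaussian process limit as $m\to\infty$, and Bhandari et al. (2026) learn $m$ from the data. We ask how much a large $m$ can do for the sampler.

### 1.2 Prior theoretical work on BART MCMC

For a single tree, Ronen et al. (2022) and Kim and Ročková (2023) proved exponential mixing time lower bounds under restricted moves. The closest work to ours is Tan et al. (2024), who treated ensembles by integrating out the leaf parameters and fixing a finite covariate grid. We adopt their framework. Theorem numbers refer to the version of their paper that contains upper bounds.

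For additive functions, they proved an $n^{1/2}$ hitting time lower bound when $m$ is at most the number of additive components, and larger exponents under further restrictions. They then gave three remedies.

- Their Theorem 7.1 asserts mixing time $O_{\mathbb P}(1)$ once $m$ is at least twice the number of tree structures.
- Their Theorem 7.2 gives the same rate when each proposal chains together enough moves.
- Their Theorem 7.3 gives a subpolynomial rate at a slowly growing temperature.

The first remedy is the only one that leaves the sampler unchanged. We know of no earlier lower bound for additive functions that persists for all large $m$.

### 1.3 Main contributions

- *A counterexample.* Theorem 7.1 of Tan et al. fails for the sum of four independent binary features (Proposition 4.1).
- *Lower bounds for arbitrarily many trees.* Every additive function with a rational relation among its jumps mixes polynomially slowly on large grids, with all four moves allowed (Theorem 4.2). The exponent is unbounded, even for functions of one feature. Neither a fixed temperature nor a fixed number of moves per proposal removes the problem for all additive functions.
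- *Matching upper bounds.* We prove a corrected upper bound, which needs far fewer trees (Theorem 6.1). It gives the exact rate for commensurable jumps and identifies the functions for which adding trees always works (Corollary 6.2).

## 2 Data generation and the BART model

### 2.1 Generative model

Let $\mathcal X=\{1,\dots,B\}^d$. We observe $n$ i.i.d. pairs $(\mathbf x_i,y_i)$ with $\mathbf x_i\sim\nu$ and $y_i=f^*(\mathbf x_i)+\epsilon_i$. The measure $\nu$ has full support. The noise is centered, sub-Gaussian and independent of $\mathbf x_i$.

A *rule* is a pair $(v,t)$ with $1\le v\le d$ and $1\le t<B$. Its step function is $\psi_{v,t}=\mathbf 1\{x_v>t\}$. A nonconstant additive function has a unique expression
$$f^*=\theta_0+\sum_{k\in\mathcal K}\theta_k\psi_k,\qquad \theta_k\ne0\ \text{ for }k\in\mathcal K. \tag{1}$$
The $K=|\mathcal K|$ rules in $\mathcal K$ are its *knots*, and their coefficients are its *jumps*. A feature is *irrelevant* if it carries no knot. Formula (1) defines $f^*$ on every grid large enough to contain the knots.

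### 2.2 The arithmetic of the jumps

Let $r$ be the dimension of the $\mathbb Q$-span of the jumps. For nonempty $S\subseteq\mathcal K$, let $\delta(S)$ be the least number of terms whose deletion from $(\theta_k)_{k\in S}$ shrinks its $\mathbb Q$-span. Put $\delta=\max_S\delta(S)$. Then $1\le\delta\le K-r+1$.

If $r=1$, the jumps are *commensurable*, and $S=\mathcal K$ gives $\delta=K$. This covers every function with rational values. If $r<K$, a minimal dependent set $S$ gives $\delta\ge2$.

### 2.3 Bayesian model

A tree structure recursively splits $\mathcal X$ by rules into nonempty rectangular cells. We identify a node with its cell and with that cell's indicator. A *tree structure ensemble* (TSE) $\mathfrak E$ is an $m$-tuple of tree structures. Let $\mathcal F(\mathfrak E)$ be the span of its nodes, and let $\operatorname{df}(\mathfrak E)=\dim\mathcal F(\mathfrak E)$.

The prior $p(\mathfrak E)$ is fixed and has full support. Leaf parameters are independent $\mathcal N(0,\sigma^2/\lambda)$, and the likelihood is Gaussian with variance $\sigma^2$. Both $\sigma^2$ and $\lambda$ are fixed and arbitrary.

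Let $f_{\mathfrak E}$ be the $L^2(\nu)$ projection of $f^*$ onto $\mathcal F(\mathfrak E)$. The *bias* of $\mathfrak E$ is $\|f^*-f_{\mathfrak E}\|_{L^2(\nu)}$. The set $\mathrm{OPT}$ consists of the unbiased TSEs with the least $\operatorname{df}$. For $m\ge K$ this least value is $K+1$ (Lemma A.1).

## 3 The sampler and its target

### 3.1 The analyzed sampler

The four moves of Chipman et al. (1998) each act on one tree.

- *Grow* splits a leaf.
- *Prune* merges two sibling leaves.
- *Change* replaces the rule at an internal node.
- *Swap* exchanges the rules of an internal parent and child. If both children have the same rule, it exchanges the parent's rule with both.

Moves that create empty cells are not allowed. A proposal consists of $s$ successive random moves, each on a uniformly chosen tree. It is accepted by the Metropolis–Hastings rule for
$$p_T(\mathfrak E)\propto p(\mathfrak E)\,p(\mathbf y\mid\mathfrak E)^{1/T}.$$
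The case $s=T=1$ is the basic sampler of Tan et al., and the general case is their BART+.

Grow and prune have positive probability. Change and swap have arbitrary probabilities, possibly zero. If $s>1$, a null move also has positive probability. The temperature $T\ge1$ may depend on $n$, with $T=o(\log n)$. We use the lazy chain, which holds with probability $1/2$.

We write $t_{\rm mix}$ for the worst-case time to reach total variation distance $1/4$. We write $E\{\tau_{\rm OPT}\}$ for the expected hitting time of $\mathrm{OPT}$ from the ensemble of trivial trees. Both depend on the data. The symbols $O_{\mathbb P}$, $\Omega_{\mathbb P}$ and $\Theta_{\mathbb P}$ refer to $n\to\infty$ with everything except $T$ fixed. We work on the event that every grid point is observed, whose probability tends to one.

### 3.2 Posterior ratios

The next lemma is the form of Propositions 4.1 and 4.2 of Tan et al. that we need.

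**Lemma 3.1 (Posterior ratios).** *If $f_{\mathfrak E'}=f_{\mathfrak E}$, then*
$$p_T(\mathfrak E')/p_T(\mathfrak E)=\Theta_{\mathbb P}\big(n^{-(\operatorname{df}(\mathfrak E')-\operatorname{df}(\mathfrak E))/(2T)}\big).$$
*If $\mathfrak E'$ has strictly larger bias than $\mathfrak E$, the ratio is $O_{\mathbb P}(n^{-C})$ for every $C$. In particular, $p_T(\mathrm{OPT})\to1$ in probability.*

## 4 Lower bounds for arbitrarily many trees

### 4.1 A counterexample with four binary features

**Proposition 4.1 (Counterexample).** *Let $\nu$ be uniform on $\{0,1\}^4$ and let $f^*=x_1+x_2+x_3+x_4$. Use only grow and prune moves, with $s=T=1$. For every $m\ge4$, both $t_{\rm mix}$ and $E\{\tau_{\rm OPT}\}$ are $\Omega_{\mathbb P}(n^{1/2})$.*

For large $m$, this satisfies the hypotheses of Theorem 7.1 of Tan et al. and contradicts its conclusion. Their proof, in Case (iii) of Step 3, uses the claim that an unbiased TSE has every $\psi_k$, $k\in\mathcal K$, in its span. The claim fails because
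$$x_1+x_2=(x_1\wedge x_2)+(x_1\vee x_2).$$

Let the first tree split on $x_3$ and then compute $x_1\wedge x_2$, querying $x_1$ first on one side and $x_2$ first on the other. Its span consists of the functions $F$ with
$$F|_{x_3=0}\in\operatorname{span}(1,x_1,x_1\wedge x_2),\qquad F|_{x_3=1}\in\operatorname{span}(1,x_2,x_1\wedge x_2).$$
Let the second tree do the same with $x_4$ and $x_1\vee x_2$. Their joint span $V$ contains $f^*$.

Suppose $x_1=F+F'$, with one summand from each tree. Then $F$ does not depend on $x_3$, so $F\in\operatorname{span}(1,x_1\wedge x_2)$. Likewise $F'\in\operatorname{span}(1,x_1\vee x_2)$. Both are symmetric in $x_1$ and $x_2$, a contradiction. Thus $x_1\notin V$. Appendix A completes the proof.

### 4.2 Lower bounds for all rationally dependent jumps

This example gives only the exponent $1/2$, and it excludes change and swap moves. Our main theorem removes both restrictions.

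**Theorem 4.2 (Lower bound for arbitrarily many trees).** *Let $f^*$ be additive with $\delta\ge2$. There is $N=N(f^*)$ such that the following hold whenever $d,B,m\ge N$ and $1\le s<\delta$.*

1. *For every $\nu$ with full support, $t_{\rm mix}=\Omega_{\mathbb P}\big(n^{(\delta-s)/(2T)}\big)$.*
2. *For Lebesgue-almost every $\nu$, $E\{\tau_{\rm OPT}\}=\Omega_{\mathbb P}\big(n^{(\delta-s)/(2T)}\big)$.*

For example, $f^*(\mathbf x)=\min(x_1,K+1)$ has $K$ unit jumps. On a large grid, the basic sampler needs at least order $n^{(K-1)/2}$ steps for this function, however many trees are added.

## 5 Lower bounds via a rigid barrier

As in Tan et al., we find an unbiased TSE surrounded by states of much lower posterior probability.

**Proposition 5.1 (Barrier).** *Under the hypotheses of Theorem 4.2, there are a set $\mathcal G$ of TSEs and an unbiased $\mathfrak E_{\rm bad}\in\mathcal G$ with the following properties.*

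1. *$\mathfrak E_{\rm bad}$ has a trivial tree, and it splits only on knots and irrelevant features.*
2. *$\mathcal G\cap\mathrm{OPT}=\emptyset$.*
3. *A TSE outside $\mathcal G$ that is within $s$ moves of $\mathcal G$ is either biased or has $\operatorname{df}\ge\operatorname{df}(\mathfrak E_{\rm bad})+\delta-s$.*

The difficulty is that spare trees can copy and rearrange existing splits at no cost in $\operatorname{df}$. The barrier must therefore be a property of the span.

For commensurable jumps, we write $f^*-\theta_0$ as a linear combination of products $\zeta g_\zeta$. Each $\zeta$ is a cell in the irrelevant features, called a *tile*. Each $g_\zeta$ is a simple function of the other features. The construction has four properties.

- The cancellation among tiles is global, so a few extra cells cannot replace a large part of the sum.
- The tiles are far apart, so a few extra cells cannot merge two of them.
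- The coefficients of each $g_\zeta$ are arithmetically complicated, so a few extra cells cannot simplify it.
- The tiles share a point, so a single tree holds only a small part of the structure. This controls change and swap moves.

The remaining exit is to introduce $\delta$ distinct knots away from the tiles. One proposal introduces at most $s$ of them, and each of the others costs a degree of freedom.

We obtain the tiles by iterating a version of the reflection construction of Davis (1983). Iterated constructions of this kind appear in geometric group theory (Osajda, 2013). We localize linear relations using a theorem of Lovitz and Petrov (2023). Appendices B–D give the proofs.

## 6 Mixing time upper bounds and exact rates

**Theorem 6.1 (Upper bound from adding trees).** *Let $f^*$ be additive, let $s=1$, and let $m\ge B^d+K$. On every grid and for every $\nu$ with full support, both $t_{\rm mix}$ and $E\{\tau_{\rm OPT}\}$ are $O_{\mathbb P}\big(n^{(K-r)/(2T)}\big)$.*

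The proof, in Appendix E, follows the route proposed by Tan et al.: grow the optimal splits on spare trees, then prune everything else. The new ingredient is a bound on the cost of this route. Since $\mathcal F(\mathfrak E)$ is defined over $\mathbb Q$, an unbiased TSE already contains at least $r$ of the $K$ required dimensions.

**Corollary 6.2 (Exact rates).** *Let $f^*$ be additive with $K\ge2$, and let $s=1$.*

1. *Suppose $r=1$ or $r=K-1$. If $d,B\ge N(f^*)$ and $m\ge B^d+K$, then*
$$t_{\rm mix}=\Theta_{\mathbb P}\big(n^{(K-r)/(2T)}\big).$$
*The same rate holds for $E\{\tau_{\rm OPT}\}$ for almost every $\nu$.*
2. *At $T=1$, we have $t_{\rm mix}=O_{\mathbb P}(1)$ on every grid for all sufficiently large $m$ if and only if the jumps are linearly independent over $\mathbb Q$.*

*Proof.* In part 1, $\delta-1=K-r$. In part 2, $r<K$ implies $\delta\ge2$. Apply Theorems 4.2 and 6.1. ∎

**Remark 6.3 (The cost of tempering).** In the setting of part 1, Lemma 3.1 gives $1-p_T(\mathrm{OPT})=\Theta_{\mathbb P}(n^{-1/(2T)})$. Temperature $T$ therefore affects both rates exactly as replacing $n$ by $n^{1/T}$ would. For $T=\log^\beta n$ with $0<\beta<1$, we get $\log t_{\rm mix}=\frac{K-r}{2}\log^{1-\beta}n+O_{\mathbb P}(1)$. So the order in Theorem 7.3 of Tan et al. cannot be improved.

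## 7 Theoretical limitations and future work

- *Intermediate ranks.* In general we place the exponent for $s=T=1$ between $(\delta-1)/2$ and $(K-r)/2$. These can differ, for instance for the jumps $1,1,\sqrt2,\sqrt2$.
- *Size of the grid.* Theorem 4.2 uses $O(K^9)$ irrelevant features, but its thresholds for $B$ and $m$ are of tower type. It shows which general guarantees are possible and does not predict running times on typical data. On a fixed grid and for fixed knots, the proof of Theorem 6.1 gives bounded mixing for all jump vectors outside finitely many rational hyperplanes.
- *Independent features.* Part 2 of Theorem 4.2 does not cover product measures. Part 1 and Proposition 4.1 do.
- *Scope.* We analyze the marginalized sampler, not the backfitting sampler used in software. Our traps are unbiased, so they obstruct posterior sampling without implying inconsistent prediction.

## References

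- Bhandari, S., Chiu, B. C.-H. and Ji, Y. (2026). SizeBART for adaptive ensemble size in Bayesian additive regression trees. arXiv:2612.32372.
- Chipman, H. A., George, E. I. and McCulloch, R. E. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.* 93, 935–948.
- Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4, 266–298.
- Davis, M. W. (1983). Groups generated by reflections and aspherical manifolds not covered by Euclidean space. *Ann. of Math.* 117, 293–324.
- Hill, J., Linero, A. and Murray, J. (2020). Bayesian additive regression trees: A review and look forward. *Annu. Rev. Stat. Appl.* 7, 251–278.
- Kim, J. and Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.
- Levin, D. A., Peres, Y. and Wilmer, E. L. (2009). *Markov Chains and Mixing Times.* American Mathematical Society.
- Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11. arXiv:2103.15633.
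- McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.
- Osajda, D. (2013). A construction of hyperbolic Coxeter groups. *Comment. Math. Helv.* 88, 353–367.
- Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48, 2108–2131.
- Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J. and Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.
- Tan, Y. S., Ronen, O., Saarinen, T. and Yu, B. (2024). On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958.

## Appendix A: Preliminaries and proof of Proposition 4.1

### A.1 Proof of Lemma 3.1

Let $\Psi$ be the matrix of leaf indicators at the data points. Gaussian integration gives
$$-2\log p(\mathbf y\mid\mathfrak E)=n\log(2\pi\sigma^2)+\log\det(I+\Psi^\top\Psi/\lambda)+\sigma^{-2}\min_\mu\big\{\|\mathbf y-\Psi\mu\|^2+\lambda\|\mu\|^2\big\}.$$
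The matrix $\Psi^\top\Psi/n$ has the same kernel as its limit, which has rank $\operatorname{df}(\mathfrak E)$. So the log determinant is $\operatorname{df}(\mathfrak E)\log n+O_{\mathbb P}(1)$.

Let $\xi_i=y_i-f_{\mathfrak E}(\mathbf x_i)$. Then $\Psi^\top\xi$ is a centered i.i.d. sum, of size $O_{\mathbb P}(\sqrt n)$. The minimum is therefore $\|\xi\|^2+O_{\mathbb P}(1)$. Finally, $\|\xi\|^2$ depends on $\mathfrak E$ only through $f_{\mathfrak E}$, and $\|\xi\|^2/n$ converges to the noise variance plus the squared bias. Dividing by $T$ gives the claims. ∎

For a grow or prune move, the transition kernel $P$ satisfies
$$c\min\{1,\,p_T(\mathfrak E')/p_T(\mathfrak E)\}\le P(\mathfrak E,\mathfrak E')\le p_T(\mathfrak E')/p_T(\mathfrak E), \tag{2}$$
where $c>0$ does not depend on $n$.

### A.2 Monomials

Put $\psi_{v,0}=1$ and $\psi_{v,B}=0$. The cell with intervals $(a_v,b_v]$ is $\prod_v(\psi_{v,a_v}-\psi_{v,b_v})$. It *constrains* feature $v$ if $(a_v,b_v]\neq(0,B]$.

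A *monomial* is a product, possibly empty, of step functions of rules on distinct features. The monomials form a basis of the functions on $\mathcal X$. A rule *occurs* in a function if it is a factor of a monomial with nonzero coefficient. Any rule that occurs in a node splits one of that node's proper ancestors.

**Lemma A.1.** *Take a set of internal nodes closed under taking parents, and list it with parents before children. For each rule used, select the right child of the first node it splits. The rule occurs in this child and in no child selected earlier. Consequently, every unbiased TSE has $\operatorname{df}\ge K+1$.*

*Proof.* The rule is a boundary of its selected child, and earlier children are bounded only by earlier rules. So the selected children and the constant $1$ are linearly independent. An unbiased TSE must use every knot. ∎

**Lemma A.2.** *Let $\mathfrak E\notin\mathrm{OPT}$ be unbiased and have a trivial tree. Suppose that a single tree whose span contains $\mathcal F(\mathfrak E)$ can be grown by splits that each strictly reduce its bias. Then the chain started from trivial trees visits $\mathfrak E$ before $\mathrm{OPT}$ with probability $\Omega_{\mathbb P}(1)$.*

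*Proof.* Grow that tree in a position where $\mathfrak E$ is trivial. Then grow the trees of $\mathfrak E$, and finally prune the first tree completely. Each step either reduces bias, or keeps it zero without raising $\operatorname{df}$. By (2) and Lemma 3.1, the path has probability $\Omega_{\mathbb P}(1)$. Every state on it is biased or has span containing $\mathcal F(\mathfrak E)$, so none is optimal. ∎

### A.3 Proof of Proposition 4.1

We first show that an optimal TSE has $x_1$ in its span. It has $\operatorname{df}=5$. By Lemma A.1 it has a basis consisting of $1$ and four functions $c_jx_j$, where the cell $c_j$ involves only features first used before $x_j$. The feature first used last occurs in only one basis function. Expanding $f^*$ forces the corresponding $c_j$ to be $1$. Working backwards, every $c_j$ is $1$.

Let $\mathcal G_0$ be the set of unbiased TSEs with span contained in $V$. It is disjoint from $\mathrm{OPT}$, because $x_1\notin V$. A prune move leaving $\mathcal G_0$ creates bias, and a grow move leaving it raises $\operatorname{df}$. By (2), the exit probability at each step is uniformly $O_{\mathbb P}(n^{-1/2})$. Since $p_1(\mathcal G_0)\to0$, this proves the mixing bound.

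Every split of a single tree strictly reduces its bias for this $f^*$ and $\nu$. Lemma A.2 therefore applies to the TSE formed by the two trees of Section 4.1 and $m-2$ trivial trees. This proves the hitting bound. ∎

## Appendix B: Construction of the tiles

### B.1 Set-up

Fix $S\subseteq\mathcal K$ with $\delta(S)=\delta\ge2$. Define
$$J=(K+2)^4,\quad M=(J+2)^2,\quad \rho=J+2+K(2J+4)^2,\quad q=2\rho+K+3.$$

Choose $q+2$ irrelevant features and call them *outer*. The last $q$ of them are the *address* features. All other features of $\mathcal X$ are *inner*. Choose $M$ irrelevant inner features and one rule on each. These *auxiliary* rules form the set $\mathcal W$.

The *distance* between two cells is the number of address features in which their intervals differ.

**Blocks.** For $k\in S$, let $\mathcal H_k=\{k\}\cup\mathcal W$. A *block* for $k$ is a space of functions with a *standard basis* of one of two forms:

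- $\{\psi_i:i\in I\}$, where $I\subseteq\mathcal H_k$ omits at most two rules;
- such a set together with one product $\psi_a\psi_b$ or $(1-\psi_a)\psi_b$, where $a\in I$ and $b\in\mathcal H_k\setminus I$.

A block has dimension between $M-1$ and $M+1$.

**Generic vectors.** Let $\Xi$ be the finite set of ratios of determinants of $\{0,\pm1\}$ matrices of order at most $J+M+1$. A vector in a block is *generic* if it lies in no proper subspace spanned by vectors whose standard coordinates all belong to $\Xi$. There are finitely many such subspaces, so every block has a basis of generic rational vectors.

**Linear forms.** Let $\mathcal Q=\{\alpha\in\mathbb Q^S:\sum_{k\in S}\alpha_k\theta_k=0\}$, and let $R\subseteq\mathbb R^S$ be its orthogonal complement. Then
$$\text{every nonzero }\mu\in R\text{ has at least }\delta\text{ nonzero entries.} \tag{3}$$
Indeed, if $\mu$ has fewer, then each $\theta_k$ with $k\in S$ is a rational combination of the jumps on which $\mu$ vanishes. That relation forces $\mu_k=0$.

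Choose $\alpha_w\in\mathcal Q$ for $w\in\mathcal W$ so that any $K$ of them span $\mathcal Q$, and so that for each $k\in S$,
$$\ell_k=\psi_k+\sum_{w\in\mathcal W}\alpha_{w,k}\psi_w$$
is generic in the block $\operatorname{span}\{\psi_i:i\in\mathcal H_k\}$. Such a choice exists. Since $\delta\ge2$, no coordinate vanishes identically on $\mathcal Q$. Each of the finitely many requirements therefore fails only on a proper algebraic subset of $\mathcal Q^M$.

Put $\ell_k=\psi_k$ for $k\in\mathcal K\setminus S$. For $\mu\in\mathbb R^{\mathcal K}$ with $\mu_S\in R$, the auxiliary terms cancel:
$$\sum_{k\in\mathcal K}\mu_k\ell_k=\sum_{k\in\mathcal K}\mu_k\psi_k. \tag{4}$$
In particular, $\sum_k\theta_k\ell_k=f^*-\theta_0$.

**Proposition B.1 (Tiles).** *For all large $B$ there are disjoint finite sets $\mathcal Z_k$, $k\in S$, of cells constraining only outer features. Their sizes do not depend on $B$ or $d$. Each tile $\zeta\in\mathcal Z_k$ has a block $U_\zeta$ for $k$ and a generic $g_\zeta\in U_\zeta$, and the following hold.*

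- **(T1)** *The tiles have a common point. They are at distance $q$ from one another and from $\mathcal X$.*
- **(T2)** *$\sum_{\zeta\in\mathcal Z_k}\zeta g_\zeta=\ell_k$.*
- **(T3)** *Let $F=\sum_\zeta\zeta u_\zeta$, summed over all tiles, with $u_\zeta\in U_\zeta$. Suppose at most $2J+2$ rules on the last address feature occur in $F$. Then there are scalars $\kappa_k$ such that $u_\zeta=\kappa_kg_\zeta$ for $\zeta\in\mathcal Z_k$, with at most $K(2J+4)^2$ exceptions in total.*

We first build an abstract version. A *wiring* with $p$ coordinates has a finite set $\Sigma$ of *boxes*. Each coordinate $i$ has disjoint finite sets of left and right endpoints, and each box $\beta$ has a left endpoint $a_i(\beta)$ and a right endpoint $b_i(\beta)$. With a basis vector $\mathbf e_a$ for each endpoint, put
$$[\beta]=\bigotimes_{i=1}^p\big(\mathbf e_{a_i(\beta)}-\mathbf e_{b_i(\beta)}\big).$$
Each box has a *label* $(U_\beta,g_\beta)$, consisting of a block and a generic vector in it.

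The wiring is *rigid* if the solutions of $\sum_\beta[\beta]\otimes u_\beta=0$ with $u_\beta\in U_\beta$ are exactly the scalar multiples of $(g_\beta)$. A coordinate is *separating* if distinct boxes have distinct pairs of endpoints in it.

### B.2 A rigid wiring in two coordinates

**Lemma B.2.** *For each $k\in S$ there is a rigid wiring with two coordinates and at least four boxes, labelled by blocks for $k$, in which some box has $g_\beta=-\ell_k$.*

*Proof. Step 1: A rigid linear system.* List pairs $(U_j,g_j)$ by taking a generic rational basis of every block for $k$, and adding $\ell_k$ with its block. Let the rows of an integer matrix $(C_{ij})$ span the linear relations among the $g_j$.

Suppose $u_j\in U_j$ and $\sum_jC_{ij}u_j=0$ for all $i$. Then $g_j\mapsto u_j$ defines a linear map $\Lambda$ that preserves every block, and hence every intersection of blocks. For distinct $a,b\in\mathcal H_k$, these intersections include
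$$\operatorname{span}(\psi_a),\qquad \operatorname{span}(\psi_a,\psi_a\psi_b),\qquad \operatorname{span}(\psi_a,(1-\psi_a)\psi_b).$$
The first gives $\Lambda\psi_a=\kappa_a\psi_a$. The second, used in both orders, gives $\Lambda(\psi_a\psi_b)=\kappa_{ab}\psi_a\psi_b$ with $\kappa_{ab}=\kappa_{ba}$. The third gives $\kappa_b=\kappa_{ab}$. So $\Lambda$ is scalar, and $(u_j)$ is a multiple of $(g_j)$.

*Step 2: Encoding by rectangles.* A *piece* is a matrix $\pm(\mathbf e_a-\mathbf e_{a'})\otimes(\mathbf e_b-\mathbf e_{b'})$ with nonnegative integer indices, $a\ne a'$ and $b\ne b'$. Pieces have zero row and column sums, so we may ignore row and column $0$ when testing whether a combination vanishes. A piece can then be a single entry, two opposite entries in one row or column, or a rectangle.

Reserve position $(i,i)$ for row $i\ge1$ of $C$. For each $j$ we build a network of pieces. Start with a single entry $+1$ at two unused indices, and call it an open end. An open end $\pm1$ at $(a,b)$ can be treated in three ways, where $a'$ and $b'$ are unused indices.

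- *Branch.* Cancel it by a rectangle with opposite corner $(a',b')$. This creates two open ends of the same sign and one of the opposite sign.
- *Connect.* Move it to $(i,i)$ using three two-entry pieces, passing through $(a',b)$ and $(a',i)$.
- *Close.* Cancel it by a single entry.

Branch until there are enough ends of each sign. Connect $|C_{ij}|$ ends with the sign of $C_{ij}$ to each $(i,i)$, and close the rest.

Each network is connected. Every unreserved position in use lies in exactly two pieces, with opposite entries. Hence a combination of pieces with vector coefficients vanishes exactly when the coefficient is a constant $u_j$ on each network $j$ and $\sum_jC_{ij}u_j=0$ for all $i$. Label the pieces of network $j$ by $(U_j,g_j)$.

*Step 3: Left and right endpoints.* Give each piece a new index $z$. Write the piece as the signed sum of the four boxes $(\mathbf e_x-\mathbf e_z)\otimes(\mathbf e_y-\mathbf e_z)$, with $x\in\{a,a'\}$ and $y\in\{b,b'\}$, and absorb the signs into the labels. Old indices are left endpoints, and new indices are right endpoints.

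In a vanishing combination, the entries at $(x,z)$ and $(z,y)$ force these four boxes to recombine into their piece. By Steps 1 and 2 the wiring is rigid. Some box has label vector $\pm\ell_k$, and we negate all label vectors if necessary. ∎

### B.3 Reflection

Given a rigid wiring with box set $\Sigma$, we define its *reflection*, which has one more coordinate. The new boxes are the edges of the cube graph $\{0,1\}^\Sigma$. An edge in direction $\beta$ inherits the label of $\beta$.

In the new coordinate, the endpoints of an edge are its two vertices, with the even vertex on the left.

For an endpoint $a$ of an old coordinate, let $\Sigma_a$ be the set of boxes having that endpoint. For an edge in direction $\beta$ through the vertex $\omega$, replace each endpoint $a$ of $\beta$ by
$$\big(a,\ \omega|_{\Sigma\setminus\Sigma_a}\big),$$
on the same side as $a$. Both vertices of the edge give the same result, because $\beta\in\Sigma_a$.

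Call a family $u_\eta\in U_\eta$, indexed by edges, *balanced at* $\omega$ if the coefficient of $\mathbf e_\omega$ in $\sum_\eta[\eta]\otimes u_\eta$ vanishes.

**Lemma B.3.** *The reflection is rigid. Its new coordinate is separating, and separating coordinates remain so. If $(u_\eta)$ is balanced outside a set of fewer than $|\Sigma|$ vertices, there is a scalar $\kappa$ with $u_\eta=\kappa g_\eta$ on every edge having a vertex outside that set.*

*Proof.* The new coordinate is clearly separating. Suppose $\beta$ has endpoints $a,b$ in an old separating coordinate, so that $\Sigma_a\cap\Sigma_b=\{\beta\}$. The replaced endpoints determine $\beta$ and all entries of $\omega$ except $\omega_\beta$. They therefore determine the edge.

The edges at $\omega$ form a copy of the old wiring, with endpoints renamed injectively. They all contain $\mathbf e_\omega$ with the same sign. By rigidity, balance at $\omega$ is equivalent to having $u_\eta=\kappa_\omega g_\eta$ on these edges for some scalar $\kappa_\omega$.

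Adjacent balanced vertices have the same scalar, since $g_\eta\ne0$. The cube graph stays connected after deleting fewer than $|\Sigma|$ vertices. This proves the last claim, and rigidity follows. ∎

### B.4 Proof of Proposition B.1

For each $k\in S$, reflect the wiring of Lemma B.2 a total of $q$ times. The result is rigid and has $q+2$ coordinates, the last $q$ of them separating. Distinguish one box with label vector $-\ell_k$. Identify the coordinates with the outer features.

In each coordinate, assign distinct thresholds in $\{0,\dots,B\}$ to the endpoints, subject to three conditions.

- Left endpoints lie below $\lceil B/2\rceil$, and right endpoints lie at or above it.
- The distinguished box receives $0$ and $B$.
- Wirings for different $k$ share no other thresholds.

This is possible for large $B$. Each box becomes a cell, and the distinguished box becomes $\mathcal X$. Let $\mathcal Z_k$ consist of the other cells, with their labels.

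All these cells contain the point with every coordinate equal to $\lceil B/2\rceil$. Separation and the third condition give the distances in (T1).

In coordinate $v$, send $\mathbf e_a$ to $\psi_{v,t}$, where $t$ is the threshold of $a$. This map is injective on vectors with zero sum. The tensor product of these maps sends $[\beta]$ to its cell, so the cells of one wiring satisfy exactly the same linear relations as its boxes. The relation $\sum_\beta[\beta]\otimes g_\beta=0$ becomes (T2).

For (T3), fix $k$ and give the distinguished box the coefficient $0$. Consider a vertex of the last cube whose threshold $t$ is neither $0$ nor $B$. The only tiles with a boundary at $t$ in the last address feature are the edges at this vertex. So the family is balanced there unless the corresponding rule occurs in $F$.

At most $2J+4$ vertices are therefore unbalanced. Each reflection at least doubles the number of boxes, so the last cube has dimension greater than $2J+4$. Lemma B.3 leaves at most $(2J+4)^2$ exceptional tiles for each $k$. ∎

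## Appendix C: Proof of Proposition 5.1

### C.1 Set-up

For a function $F$, obtain $\overline F$ by deleting the monomials that have no inner factor. We use the same notation for the image of a subspace. A cell $c$ is *active* if it constrains an inner feature, which is equivalent to $\overline c\ne0$. The function $\overline c$ equals $c$ minus its value with all inner features set to $1$, so it takes values in $\{0,\pm1\}$.

Define
$$A_0=\sum_\zeta\zeta U_\zeta,\qquad A=A_0\oplus\operatorname{span}\{\psi_k:k\in\mathcal K\setminus S\},\qquad L=\operatorname{span}\{\ell_k:k\in\mathcal K\}.$$
The middle sum is direct because no knot outside $S$ occurs in $A_0$. By (T2), $L\subseteq A$.

The *excess* of a set of nodes with span $W$ is $\dim(\overline W+A)-\dim A$. The *level* of a cell is its distance from $\mathcal X$. Let $\mathrm{Rules}_j(\mathfrak E)$ be the set of inner rules that split a node of level at most $j$ in $\mathfrak E$.

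We use the splitting theorem of Lovitz and Petrov (2023, Theorem 4). Consider a family of at least two nonzero product tensors whose $i$th factors span a space of dimension $d_i$. If the family spans a space of dimension at most $\sum_i(d_i-1)$, it can be partitioned into two nonempty parts whose spans meet only in $0$.

Call a function a *term* if it is a product of interval indicators in the $q$ address features and a nonzero function of the remaining features. Distance between terms is defined as for cells. If at most $\rho$ terms sum to zero and no proper nonempty subfamily does, then no such partition exists, so $\sum_i(d_i-1)<\rho$. Distinct intervals have independent indicators. Hence
$$\text{the terms of a minimal vanishing sum of at most }\rho\text{ terms are within distance }\rho\text{ of each other.} \tag{5}$$

A first consequence is
$$\sum_\zeta\zeta u_\zeta\in L,\ u_\zeta\in U_\zeta\quad\Longrightarrow\quad u_\zeta=\kappa_kg_\zeta\text{ for all }k\in S,\ \zeta\in\mathcal Z_k, \tag{6}$$
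for some scalars $\kappa_k$. Indeed, (T3) and (T2) leave a vanishing sum of the exceptional terms $\zeta(u_\zeta-\kappa_kg_\zeta)$ and one element of $L$. Those that are nonzero are at mutual distance $q>\rho$. By (5), there are none.

### C.2 Local structure of sets with small excess

Let $\mathcal N$ be a set of nodes closed under taking parents, with span $W$ and excess $j\le J$. Choose $X\subseteq\mathcal N$ of size $j$ whose images $\overline x$ form a basis of $\overline W+A$ modulo $A$. Each $c\in\mathcal N$ then has a unique decomposition
$$\overline c=x_c+a_c,\qquad x_c\in\operatorname{span}\{\overline x:x\in X\},\quad a_c\in A.$$
The vectors $a_c$ span $\overline W\cap A$.

Call a standard basis vector $\psi_w$ of a block *free* if $w$ is auxiliary, $w$ is not used in the block's product, and no member of $X$ constrains the feature of $w$.

**Lemma C.1.** *For every $c\in\mathcal N$, the following hold.*

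1. *The cell $c$ constrains at most $j+2$ inner features.*
2. *The members of $X$ appearing in $x_c$ are within distance $\rho$ of $c$. If $a_c\ne0$, then either $a_c\in\zeta U_\zeta$ for a tile $\zeta$ within distance $\rho$ of $c$, or $a_c\in L$ and both $c$ and those members have level at most $\rho$.*
3. *If $a_c\in L$, then $a_c=\sum_{k\in\mathcal K}\mu_k\psi_k$ with $\mu_S\in R$.*
4. *If $a_c=\zeta u$ with $u\in U_\zeta$, then the standard coordinates of $u$ lie in $\Xi$. If the coordinate of a free $\psi_w$ is nonzero, then the parent of $c$ is $\zeta$, and it is split by $w$.*

*Proof. Part 1.* Suppose $c$ constrains $i\ge3$ inner features. Its path from the root contains nodes constraining exactly $3,4,\dots,i$ of them. Their images have these distinct degrees in the inner step functions, whereas elements of $A$ have degree at most two. So they are independent modulo $A$, and $i-2\le j$.

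*Part 2.* We may assume that $c$ is active. At most $2J+2$ rules on the last address feature occur in $a_c=\overline c-x_c$. By (T3) and (T2), $a_c$ is an element of $L$ plus at most $K(2J+4)^2$ terms $\zeta u_\zeta$.

Thus $\overline c-x_c-a_c=0$ is a vanishing sum of at most $\rho$ terms. Partition it into minimal vanishing sums, and take the one containing $\overline c$. By uniqueness of the decomposition, this subsum accounts for all of $x_c$ and $a_c$. By (5), its terms are within distance $\rho$ of each other. By (T1), at most one of them comes from $a_c$.

*Part 3.* Write $a_c=\sum_k\mu_k\ell_k$. By part 1, at most $(J+1)(J+2)$ auxiliary rules occur in $a_c$. So $\langle\alpha_w,\mu_S\rangle=0$ for at least $J+2\ge K$ values of $w$. These $\alpha_w$ span $\mathcal Q$, so $\mu_S\in R$. Now apply (4).

*Part 4.* The $\overline x$ with $x\in X$, together with $\zeta$ times the standard basis, are at most $J+M+1$ independent functions with values in $\{0,\pm1\}$. Cramer's rule puts the coefficients of $\overline c$ in $\Xi$.

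Suppose a free $\psi_w$ has coefficient $\gamma\ne0$. The monomials of $\overline c$ involving the feature of $w$ then sum to $\gamma\zeta\psi_w$. Since $c$ is a cell, it must be $\zeta\psi_w$ or $\zeta(1-\psi_w)$.

Its parent $c'$ is within distance $1$ of $\zeta$. Suppose $c'$ constrained the feature of $w$. Then $a_{c'}$ would involve that feature, and it would lie in $\zeta U_\zeta$ by part 2 and (T1). The same argument would make $c'$ one of these two halves of $\zeta$, contradicting $c\subsetneq c'$. So the split that creates $c$ is $w$, and $c'=\zeta$. ∎

For each tile, let $U'_\zeta$ be the span of the $u\in U_\zeta$ such that $a_c=\zeta u$ for some $c\in\mathcal N$.

**Lemma C.2.** *Let $\mathfrak E$ be unbiased, with span $W$ and excess at most $J$. Then $\mathrm{Rules}_\rho(\mathfrak E)\supseteq\mathcal K\setminus S$. If also $|\mathrm{Rules}_\rho(\mathfrak E)\cap S|<\delta$, then $A_0\subseteq\overline W$ and every tile is a node of more than $K$ trees.*

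*Proof.* Apply Lemma C.1 to all the nodes. Since $\overline{f^*}=\sum_k\theta_k\ell_k$ lies in $\overline W\cap A$, we can write
$$\sum_k\theta_k\ell_k=\sum_\zeta\zeta u_\zeta+\sum_k\mu_k\psi_k,\qquad u_\zeta\in U'_\zeta,\quad\mu_S\in R.$$
The last sum is a combination of images of nodes of level at most $\rho$. So $\mu$ is supported on $\mathrm{Rules}_\rho(\mathfrak E)$.

By (4), (6) and (T2), we have $\mu_k=\theta_k$ for $k\notin S$, and $u_\zeta=(\theta_k-\mu_k)g_\zeta$ for $\zeta\in\mathcal Z_k$. This proves the first claim.

Under the extra hypothesis, (3) gives $\mu_S=0$. Hence $g_\zeta\in U'_\zeta$ for every tile. The space $U'_\zeta$ is spanned by vectors with coordinates in $\Xi$, so genericity gives $U'_\zeta=U_\zeta$. Therefore $A_0\subseteq\overline W$.

Each block has at least $M-3-J(J+2)>K$ free vectors $\psi_w$. For each of them, Lemma C.1(4) gives a tree in which $\zeta$ is split by $w$. These trees are distinct, because a cell occurs at most once in a tree. ∎

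### C.3 The trap and its neighborhood

Let $D$ be the least dimension of the span of the inactive nodes, over all ensembles of any size in which every tile is a node. The bar map kills inactive nodes. So every such ensemble, with span $W$, satisfies
$$\dim W\ge D+\dim\overline W. \tag{7}$$

Fix an ensemble attaining $D$. For each tile $\zeta$ and each standard basis vector of $U_\zeta$, form one tree as follows. Copy the splits on a path to $\zeta$ in the fixed ensemble. For a basis vector $\psi_i$, split $\zeta$ by $i$. For a product, split $\zeta$ by $a$ and then split the appropriate child by $b$.

Add a one-split tree for each knot outside $S$, and fill the remaining positions with trivial trees. This is $\mathfrak E_{\rm bad}$. Its number of nontrivial trees depends only on $f^*$. Choose $N$ larger than this number and large enough for Appendix B. Then part 1 of Proposition 5.1 holds.

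The span of $\mathfrak E_{\rm bad}$ is the direct sum of $A$ and the span of its inactive nodes. So it is unbiased, and $\operatorname{df}(\mathfrak E_{\rm bad})=D+\dim A$.

Put $h=\delta-s\ge1$. Let $\mathcal G$ consist of the unbiased TSEs whose span $W$ satisfies
$$A_0\subseteq\overline W,\qquad \dim\overline W<\dim A+h,\qquad \dim W<D+\dim A+h. \tag{8}$$
It contains $\mathfrak E_{\rm bad}$. It misses $\mathrm{OPT}$ because $\dim A_0\ge M-1>K+1$. Each of its members has excess at most
$$\dim\overline W-\dim A_0<K-|S|+h\le K.$$

**Lemma C.3.** *Let $\mathfrak E\in\mathcal G$.*

1. *$|\mathrm{Rules}_{\rho+s}(\mathfrak E)\cap S|\le h-1$.*
2. *Every tile is a node of more than $K$ trees.*
3. *If $W_1$ is the span of one tree, then $\dim\overline{W_1}\le(K+2)^3$.*

*Proof. Part 1.* Let $e=|\mathrm{Rules}_{\rho+s}(\mathfrak E)\cap S|$, and let $O$ be the span of the nodes of level at most $\rho+s$. An inner split does not change the level. Lemmas A.1 and C.2 therefore give
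$$\dim\overline O\ge K-|S|+e.$$

None of these nodes is within distance $\rho$ of a tile, since $q>2\rho+s$. Apply Lemma C.1 to them. Every element of $\overline O\cap A_0$ has the form $\sum_{k\in S}\mu_k\psi_k$, with $\mu\in R$ supported on the $e$ rules just counted. By (3), such vectors form a space of dimension at most $\max(0,e-\delta+1)$. Thus
$$\dim\overline W\ge\dim(\overline O+A_0)\ge\dim A+\min(e,\delta-1).$$
Since $h\le\delta-1$, condition (8) forces $e<h$.

*Part 2.* This follows from part 1 and Lemma C.2.

*Part 3.* Apply Lemma C.1 to the nodes of the tree, so that $|X|\le K$. At most $K$ tiles are within distance $\rho+1$ of a member of $X$, since $q>2\rho+2$.

Let $\zeta$ be any other tile with $U'_\zeta\ne0$. Choose a node $c$ closest to the root with $0\ne a_c\in\zeta U_\zeta$. Lemma C.1(2) gives $x_c=0$, so the outer part of $c$ is $\zeta$. Its parent $c'$ is within distance $1$ of $\zeta$. Hence $x_{c'}=0$ and $a_{c'}\in\zeta U_\zeta$. By the choice of $c$, we have $a_{c'}=0$. So $c'$ is inactive, equals $\zeta$, and is split by an inner rule.

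This can happen for at most one tile. Two tiles intersect by (T1), so if both are nodes of the tree, one descends from the other. But every node below an inner split is active, and tiles are inactive.

Hence at most $K+1$ spaces $U'_\zeta$ are nonzero. Each block has at most $K(K+2)+3$ basis vectors that are not free. By Lemma C.1(4), $U'_\zeta$ involves at most one free vector. Counting $X$ and $L$ as well,
$$\dim\overline{W_1}\le2K+(K+1)(K^2+2K+4)\le(K+2)^3.\qquad∎$$

### C.4 Conclusion

Let $\mathfrak E'$ be obtained from $\mathfrak E\in\mathcal G$ by at most $s$ moves, and let $W'$ and $W$ be their spans. Suppose that $\mathfrak E'$ is unbiased and $\dim W'<D+\dim A+h$. We must show that $\mathfrak E'\in\mathcal G$.

*Step 1: The excess stays small.* At most $s<K$ trees have been modified. By Lemma C.3(2), every tile is still a node. So (7) gives $\dim\overline{W'}<\dim A+h$.

By Lemma C.3(3), the images of the unmodified trees span a subspace of $\overline W$ of codimension at most $s(K+2)^3$. Since $A_0\subseteq\overline W$,
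$$\dim(\overline{W'}\cap A)\ge\dim A_0-s(K+2)^3.$$
The excess of $\mathfrak E'$ is therefore at most $K+s(K+2)^3\le J$.

*Step 2: Few knots appear at low levels.* The level of a node is the number of address features used by its proper ancestors. Consider one move.

- Grow introduces one rule, prune introduces none, and neither changes existing levels.
- Change introduces one rule and replaces at most one ancestor rule of each node.
- Swap introduces no rule. Each split in the new tree corresponds to a split by the same rule in the old tree, and their ancestor rules differ by at most one insertion, deletion or replacement.

So $\mathrm{Rules}_j$ after the move is contained in $\mathrm{Rules}_{j+1}$ before the move, together with at most one new rule. By Lemma C.3(1),
$$|\mathrm{Rules}_\rho(\mathfrak E')\cap S|\le h-1+s<\delta.$$

Lemma C.2 now gives $A_0\subseteq\overline{W'}$. All three conditions in (8) hold, so $\mathfrak E'\in\mathcal G$. ∎

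## Appendix D: Proof of Theorem 4.2

*Part 1.* Let $\partial\mathcal G$ be the set of TSEs outside $\mathcal G$ that are within $s$ moves of it. Stationarity gives $P^j(x,y)\le p_T(y)/p_T(x)$ for all states $x,y$ and all $j$. So the chain started at $\mathfrak E_{\rm bad}$ leaves $\mathcal G$ within $t$ steps with probability at most
$$t\,\frac{p_T(\partial\mathcal G)}{p_T(\mathfrak E_{\rm bad})}=t\cdot O_{\mathbb P}\big(n^{-(\delta-s)/(2T)}\big), \tag{9}$$
by Proposition 5.1 and Lemma 3.1. Since $p_T(\mathcal G)\to0$ in probability, the mixing bound follows.

*Part 2.* Split a cell on which $f^*$ is nonconstant into children $c$ and $c'$. The conditional means of $f^*$ on the children agree only if
$$\sum_{\mathbf x\in c}\sum_{\mathbf x'\in c'}\nu(\mathbf x)\nu(\mathbf x')\big(f^*(\mathbf x)-f^*(\mathbf x')\big)=0.$$
The left side is a nonzero homogeneous polynomial in $\nu$, and there are finitely many splits. So for almost every $\nu$, every such split strictly reduces the bias of a single tree.

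Grow one tree by first splitting completely along the irrelevant features, and then splitting along knots until no knot cuts a leaf. Every cell that is split is cut by some knot, so $f^*$ is nonconstant on it. By Proposition 5.1(1), the final span contains $\mathcal F(\mathfrak E_{\rm bad})$.

By Lemma A.2, the chain reaches $\mathfrak E_{\rm bad}$ before $\mathrm{OPT}$ with probability $\Omega_{\mathbb P}(1)$. The Markov property and (9) finish the proof. ∎

## Appendix E: Proof of Theorem 6.1

*Step 1: Rationality.* Let $\mathfrak E$ be unbiased. The space $\mathcal F(\mathfrak E)$ is defined by linear equations with rational coefficients. Hence
$$\Big\{\mu\in\mathbb R^{\mathcal K}:\sum_k\mu_k\psi_k\in\mathcal F(\mathfrak E)\Big\}$$
has a rational basis. It contains the vector of jumps. If its dimension is $j$, all jumps are rational combinations of $j$ real numbers, so $j\ge r$. Adjoining all the $\psi_k$ to $\mathcal F(\mathfrak E)$ therefore raises its dimension by at most $K-r$.

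*Step 2: Paths.* Let $o$ be the TSE whose first $K$ trees are the one-split trees on the knots and whose other trees are trivial. It is optimal, so $p_T(o)=\Omega_{\mathbb P}(1)$. Join any $\mathfrak E$ to $o$ as follows.

1. Keep at most $B^d-1$ trees that span $\mathcal F(\mathfrak E)$, and prune the others completely. The span does not change, and at least $K+1$ trees are now trivial.
2. Grow the $K$ one-split trees in trivial positions. If $\mathfrak E$ is biased, begin with one that reduces the bias. One exists because $f^*-f_{\mathfrak E}$ is orthogonal to constants but not to $f^*$.
3. Prune the remaining original trees.
4. Move the one-split trees to their positions in $o$ by copying them to trivial positions and pruning the old copies.

If $\mathfrak E$ is biased, every state after the first stage has strictly smaller bias. If it is unbiased, every state is unbiased with $\operatorname{df}\le\operatorname{df}(\mathfrak E)+K-r$, by Step 1. In both cases, every state $z$ on the path satisfies
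$$p_T(\mathfrak E)/p_T(z)=O_{\mathbb P}\big(n^{(K-r)/(2T)}\big).$$

*Step 3: From paths to convergence.* Give the edge $(x,y)$ conductance $p_T(x)P(x,y)$, and let $\mathcal R$ denote effective resistance. It is at most the sum of the edge resistances along any path. By (2) and Step 2,
$$H:=\sum_xp_T(x)\,\mathcal R(x\leftrightarrow o)=O_{\mathbb P}\big(n^{(K-r)/(2T)}\big).$$

We use standard facts about reversible chains (Levin et al., 2009, Chapters 9, 12 and 13). The expected number of visits to $x$ before hitting $o$ is largest when the chain starts at $x$, and it then equals $p_T(x)\mathcal R(x\leftrightarrow o)$. So the expected hitting time of $o$ is at most $H$ from every state. This bounds $E\{\tau_{\rm OPT}\}$.

For the Dirichlet form $\mathcal E$ and any function $\phi$, we have $(\phi(x)-\phi(o))^2\le\mathcal R(x\leftrightarrow o)\,\mathcal E(\phi)$. Summing against $p_T$ gives $\operatorname{Var}_{p_T}(\phi)\le H\mathcal E(\phi)$. So the spectral gap is at least $1/H$.

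The chain is lazy. Splitting according to whether it hits $o$ by time $t/2$, we get
$$\max_x\|P^t(x,\cdot)-p_T\|_{\rm TV}\le\frac{2H}{t}+p_T(o)^{-1/2}e^{-t/(2H)}.$$
Hence $t_{\rm mix}=O_{\mathbb P}\big(n^{(K-r)/(2T)}\big)$. ∎
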